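# Bootstrapping the Precision-Recall Curve without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotically exact confidence bands for a Precision-Recall (PR) curve have so far been justified by linearizing the empirical curve. This requires smooth score distributions and has led to the advice that the bootstrap be smoothed. We show that neither smoothness nor smoothing is needed: the naive bootstrap reproduces the coverage probability of a band *uniformly over all distributions of the data*. For bands defined by a Hausdorff-type distance, the error is of order $(np)^{-1/4}$ up to logarithms, where $np$ is the expected number of positive instances. These bands cover the whole curve and hold simultaneously over a VC class of scoring functions. For the usual sup norm, a logarithmic modulus of continuity suffices, on average over the truncation level. The exponent $1/4$ is minimax optimal for estimating the law of either distance. In contrast, for a fixed pair of continuous densities, the coverage of the smoothed bootstrap tends to zero.

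## 1. Introduction

The PR curve is the standard summary of a ranking rule when positive instances are rare. Being estimated from few positives, it should come with a confidence band, ideally one whose coverage is neither below nor above the nominal level. The curve need not be regular, since learned scores have ties, gaps and clusters. The scoring function may also have been fitted on the data used to assess it.

Clémençon & Vayatis (2009) studied this problem for a fixed scoring function, a fixed proportion $p$ of positives and recalls bounded away from $0$ and $1$. Under differentiability assumptions they derived a Gaussian approximation. They advised against the naive bootstrap of Efron (1979), notably because it estimates the law of a quantile at rate $n^{-1/4}$ only (Falk & Reiss, 1989), and proposed a smoothed bootstrap with a rate close to $n^{-2/5}$. Bands for ROC curves also rest on linearization, both for fixed scores (Bertail et al., 2008; Horváth et al., 2008) and for fitted ones (Hsu & Lieli, 2021; Luckett et al., 2021). Beare & Kaji (2026) located the limit of this approach: the ROC process converges in distribution in $L^1$ if and only if the curve is absolutely continuous. Concentration inequalities give distribution-free bands for precision (Vemuri & Srebro, 2020), but these are conservative. General theory suggests that little more can be expected, because the bootstrap typically fails for nondifferentiable functionals (Dümbgen, 1993; Fang & Santos, 2019).

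The purpose of this paper is to show that simultaneous bands escape this obstruction. The naive bootstrap evaluates their coverage correctly for every distribution, with a finite-sample error bound that depends on the distribution only through $np$. To our knowledge, no such result was known for PR or ROC curves, even for a single scoring function.

The reason is geometric. Coverage depends on the shape of the true curve at scale $n^{-1/2}$. At a prescribed recall, this shape cannot in general be estimated, because the empirical curve is displaced by the same order. But the empirical curve is *locally a translate* of the true one, up to an error of about $n^{-3/4}$. Every irregularity is therefore reproduced in a slightly wrong place, and a simultaneous statement is insensitive to the place. Smoothing erases this information.

Several ingredients are borrowed. The order $n^{-3/4}$ is that of Bahadur (1966). Calibrating a diagonal displacement of the ROC curve by the bootstrap was proposed by Campbell (1994) and examined experimentally by Macskassy et al. (2005). Replacing limit laws by anti-concentration is an idea of Chernozhukov et al. (2014). Our statistic is of max-min type, a type studied by Peccati & Turchi (2023); we handle it by conditioning and the central limit theorem of Chernozhukov et al. (2022).

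Section 2 fixes the notation and Section 3 states the general theorem. Section 4 applies it to confidence bands, then turns to optimality and smoothing. All proofs are in the Appendix.

## 2. Preliminaries

We define PR curves for an arbitrary law, so that true, empirical and bootstrap curves are treated alike.

### 2.1. Scoring functions and level sets

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$, with $p=\mathbb P\{Y=+1\}\in(0,1)$. To break ties, put $W=(X,U)$, where $U$ is independent of $(X,Y)$ and uniform on $(0,1)$. Let $P$ be the law of $(W,Y)$. We observe $n$ independent copies, with empirical law $P_n$ and $n_+$ positives.

Let $\mathcal S$ be a class of scoring functions such that the sets $\{s>t\}$ and $\{s\ge t\}$ together form a class of VC dimension at most $V$. For a single function, $V=1$. The usual measurability conventions for suprema are in force. The *level sets* of $s$ are
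$$\{s(X)>t\}\cup\{s(X)\ge t,\ U\le u\},\qquad t\in[-\infty,\infty],\ u\in[0,1].$$
They form a chain $\mathcal A_s$ under inclusion. Put $\mathcal A=\bigcup_s\mathcal A_s$ and
$$m=np,\qquad L=(4V+6)\log(2n+1),\qquad e_n=\sqrt{L/m}.$$
Both $P$ and $\mathcal S$ may depend on $n$.

### 2.2. True, empirical and bootstrap curves

For a law $Q$ of $(W,Y)$ with $p_Q=Q\{Y=+1\}>0$, set
$$x_Q(A)=\frac{Q(A\times\{+1\})}{p_Q},\qquad y_Q(A)=\frac{Q(A\times\{-1\})}{p_Q}.$$
The recall of $A$ is $x_Q(A)$ and its precision is $x_Q(A)/(x_Q(A)+y_Q(A))$. The PR curve is
$$\mathrm{PR}_{s,Q}(\beta)=\frac{\beta}{\beta+f_{s,Q}(\beta)},\qquad f_{s,Q}(\beta)=\sup\{y_Q(A):A\in\mathcal A_s,\ x_Q(A)\le\beta\}.\tag{1}$$
For $Q=P$ this is the usual curve, interpolated across ties as in Davis & Goadrich (2006).

We write $\mathbb P_Q$ for the law of an $n$-sample from $Q$, and $Q_n$ for its empirical measure. The *naive bootstrap* is the choice $Q=P_n$. A sample with no positive instance counts as a coverage failure.

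We use the variance-stabilizing coordinates
$$z_Q(A)=\Big(\arcsin\sqrt{x_Q(A)},\ \operatorname{arcsinh}\sqrt{y_Q(A)}\Big)\in\mathbb D=[0,\pi/2]\times[0,\infty).$$
A point $z$ has recall $\sin^2z_1$ and precision $\Pi(z)=\sin^2z_1/(\sin^2z_1+\sinh^2z_2)$. Distances in $\mathbb D$ are taken in the maximum norm, and
$$d(z)=\min\{z_1,\ \pi/2-z_1,\ z_2\}$$
is the distance to the boundary.

The true curve $\Gamma_s=\{z_P(A):A\in\mathcal A_s\}$ is continuous and nondecreasing in both coordinates. For a sample or a resample, the points $z_{Q_n}(A)$, $A\in\mathcal A_s$, are almost surely the vertices of a staircase. We extend it by a vertical half-line from its last vertex. The empirical and bootstrap staircases are denoted by $\widehat\Gamma_s$ and $\Gamma_s^*$.

### 2.3. Bands and coverage probabilities

A *profile* $\tau$ consists of four real functions $\tau_i^\sigma$ on $\mathbb D$, with $i\in\{1,2\}$ and $\sigma=\pm1$. We say that the sample curve of $s$ *misses* $z$ if, for some $A\in\mathcal A_s$ and some $\sigma$,
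$$\sigma\big(z_{Q_n,1}(A)-z_1\big)>\tau_1^\sigma(z)\quad\text{and}\quad\sigma\big(z_2-z_{Q_n,2}(A)\big)>\tau_2^\sigma(z).\tag{2}$$
The *band* is the set of points that are not missed. A staircase avoids a box exactly when one of its vertices lies strictly to the south-east or north-west of the box. For $\tau\ge0$, the band therefore consists of the points $z$ whose box
$$[z_1-\tau_1^-,\,z_1+\tau_1^+]\times[z_2-\tau_2^+,\,z_2+\tau_2^-]$$
meets the staircase. Squares give Hausdorff-type bands, and vertical segments give sup norm bands.

Let $\mathcal B$ be any family of pairs $(s,B)$ with $B\in\mathcal A_s$. The *coverage probability* is
$$\pi_Q(\tau,\mathcal B)=\mathbb P_Q\{\text{for no }(s,B)\in\mathcal B\text{ does the sample curve of }s\text{ miss }z_Q(B)\}.$$
We omit $\mathcal B$ when it contains all pairs.

## 3. Uniform consistency of the naive bootstrap

Fix $\epsilon\in(0,1/4]$ and $\rho\ge4e_n$. Let $\mathcal T(\epsilon,\rho)$ be the set of profiles whose four components satisfy the following conditions.

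**$\mathbf H_1$** They are bounded by $\rho$ in absolute value.

**$\mathbf H_2$** They are Lipschitz with constant $\sqrt{\rho/\epsilon}$.

**$\mathbf H_3$** They are at least $4e_n$ on $\{d\le\epsilon\}$.

These conditions restrict the band and leave the distribution free. The last one provides a margin near the boundary, where counts are too small for a Gaussian approximation.

**Theorem 1** *(Uniform consistency) Put $\Delta=L\sqrt{\rho/\epsilon}$. There is an absolute constant $C$ such that the following holds for every $n$ and every distribution of $(X,Y)$.*

*(i) On an event $\Omega_n$ of probability at least $1-1/n$, which does not depend on $(\epsilon,\rho)$,*
$$\sup_{\tau\in\mathcal T(\epsilon,\rho)}\ \sup_{\mathcal B}\ \big|\pi_{P_n}(\tau,\mathcal B)-\pi_P(\tau,\mathcal B)\big|\le C\Delta .$$

*(ii) For all $\tau,\tau'\in\mathcal T(\epsilon,\rho)$ and all $\mathcal B$,*
$$\big|\pi_P(\tau,\mathcal B)-\pi_P(\tau',\mathcal B)\big|\le C\big(\Delta+\sqrt{mL}\,\|\tau-\tau'\|_\infty\big).$$

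For fixed $\epsilon$, the bootstrap error is thus at most the square root of the width of the band, up to a logarithm.

**Remark 1** (On limit laws) The proof approximates $\pi_P$ by the Gaussian measure of a set that is generally not convex. This set depends on $n$ through the fine geometry of the curves, and its measure need not converge.

## 4. Confidence bands in the PR space

### 4.1. A band for the whole curve

The procedure below needs no density estimate and no bandwidth.

**Algorithm 1** Naive bootstrap band

1. Compute the staircases $\widehat\Gamma_s$ and the margin $\lambda(z)=5\sqrt{L/n_+}\,\big(2-d(z)/\epsilon\big)_+$.
2. Draw $n$ observations with replacement from the data and compute the staircases $\Gamma_s^*$.
3. Let $\widehat r$ be the $(1-\delta)$-quantile, given the data, of
$$T^*=\sup_{s\in\mathcal S}\ \max_{A\in\mathcal A_s}\Big[\operatorname{dist}\big(z_{P_n}(A),\Gamma_s^*\big)-\lambda\big(z_{P_n}(A)\big)\Big]_+ .$$
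4. Output the bands $\widehat{\mathcal R}_s=\{z:\operatorname{dist}(z,\widehat\Gamma_s)\le\widehat r+\lambda(z)\}$, drawn in the PR space through $z\mapsto(\sin^2z_1,\Pi(z))$.

Let $\Phi^*$ be the conditional distribution function of $T^*$, and let $\Phi_P$ be the distribution function of
$$T=\sup_{s\in\mathcal S}\ \sup_{z\in\Gamma_s}\big[\operatorname{dist}(z,\widehat\Gamma_s)-\lambda(z)\big]_+ .$$

**Theorem 2** *(Coverage for every distribution) There is an absolute constant $C$ such that, with*
$$\Delta_n=C\left(\frac{L^5}{np\,\epsilon^2}\right)^{1/4},$$
*the following holds for every $n$, every $\delta\in(0,1)$ and every distribution of $(X,Y)$.*

*(i) On $\Omega_n$, $\ \sup_r|\Phi^*(r)-\Phi_P(r)|\le\Delta_n$.*

*(ii) $\mathbb P\{\Gamma_s\subset\widehat{\mathcal R}_s\text{ for all }s\in\mathcal S\}\ge1-\delta-\Delta_n$.*

*(iii) If some $\Gamma_s$ contains a point with $d(z)\ge2\epsilon$, the probability in (ii) is at most $1-\delta+\Delta_n$.*

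The condition in (iii) excludes only the case where all the curves stay close to that of a perfect ranking. Some such condition is necessary, since perfectly separated classes give coverage one.

**Remark 2** (Imbalance and the top of the ranking) The margin vanishes once the expected numbers of true positives, false negatives and false positives all exceed a constant times $np\,\epsilon^2$. This threshold need only be large compared with $L^5$. Hence $p$ and $\epsilon$ may both tend to zero, and polylogarithmically many positives suffice.

**Remark 3** (Learned scoring functions) Since (ii) is simultaneous, it applies to any $\widehat s\in\mathcal S$ fitted on the same data. Taking suprema over $s$ of the lower and upper edges of the bands also brackets the best achievable curve $\sup_s\mathrm{PR}_{s,P}$. The exactness in (iii) concerns the simultaneous statement only.

### 4.2. Bands in sup norm

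We now consider the statistic of Clémençon & Vayatis (2009), extended to the class $\mathcal S$. For a truncation level $t$, let
$$R_Q(t)=\sup_{s\in\mathcal S}\ \sup_{\beta\in[t,1-t]}\big|\mathrm{PR}_{s,Q_n}(\beta)-\mathrm{PR}_{s,Q}(\beta)\big|,\qquad H_Q(r,t)=\mathbb P_Q\{R_Q(t)\le r\}.$$
Fix $a\in(0,1/5]$ and $\alpha\in(0,1/3]$, and assume the following.

**$\mathbf H_4$** Every level set whose true recall lies in $[a/2,1-a/2]$ has true precision in $[\alpha,1-\alpha]$.

For a single scoring function and equivalent class distributions, $\mathbf H_4$ always holds with some $\alpha$. Let $\omega_n$ be the supremum of the differences between the precisions of two such level sets, belonging to the same chain, whose recalls differ by at most $5e_n$. For continuous curves, this is their common modulus of continuity at $5e_n$.

**Theorem 3** *(Sup norm bands) Under $\mathbf H_4$, there is a deterministic function $\gamma_n$ satisfying*
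$$\int_a^{2a}\gamma_n(t)\,dt\le C_{a,\alpha}\,L\sqrt{\omega_n+e_n}$$
*such that the following holds for every $t\in[a,2a]$.*

*(i) On $\Omega_n$, $\ \sup_r|H_{P_n}(r,t)-H_P(r,t)|\le\gamma_n(t)$.*

*(ii) If $\widehat r(t)$ is the $(1-\delta)$-quantile of $H_{P_n}(\cdot,t)$, then $\big|\mathbb P\{R_P(t)\le\widehat r(t)\}-(1-\delta)\big|\le\gamma_n(t)$.*

Thus, for fixed $P$ and $\mathcal S$ and for $t$ drawn uniformly from $[a,2a]$, the naive band is asymptotically exact whenever the modulus of continuity at $u$ is $o(1/\log^2u)$. This includes all Hölder curves, even Cantor-type curves that are not absolutely continuous. For Lipschitz curves the error is $O((L^5/np)^{1/4})$. We claim no bound for an individual, prescribed $t$.

### 4.3. Optimality and the effect of smoothing

**Theorem 4** *(Minimax lower bound) Fix $\epsilon$, $a$ and $\alpha$. Let $\mathcal X=\mathbb R$, let $\mathcal S$ consist of $s(u)=-u$, and let $p=p_n\le1/2$ satisfy $np/\log n\to\infty$. There is $c>0$ such that the following holds for all large $n$.*

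*(i) For every estimator $\widehat\Phi$, there is a law $P$ with proportion $p$ of positives under which, with probability at least $c$,*
$$\sup_r|\widehat\Phi(r)-\Phi_P(r)|\ge c\,(np)^{-1/4}.$$

*(ii) For every estimator $\widehat H$, there is such a law, satisfying $\mathbf H_4$ and $\omega_n\le e_n$, under which, with probability at least $c$,*
$$\int_a^{2a}\sup_r|\widehat H(r,t)-H_P(r,t)|\,dt\ge c\,(np)^{-1/4}.$$

The naive bootstrap is therefore minimax optimal up to logarithms, at every degree of imbalance covered by the theorem. The criterion is the estimation of the law of the statistic, as in Clémençon & Vayatis (2009). Theorem 4 is not a lower bound on coverage error.

Now let $\widetilde P_n$ be obtained from $P_n$ by convolving the scores with $h_n^{-1}\mathbf K(\cdot/h_n)$, where $\mathbf K$ is a probability density of bounded variation. The *smoothed band* is $\mathrm{PR}_{s,P_n}\pm\widetilde r(t)$, where $\widetilde r(t)$ is the $(1-\delta)$-quantile of $H_{\widetilde P_n}(\cdot,t)$.

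**Theorem 5** *(Smoothing can destroy coverage) Let $p=1/2$ and $s(u)=-u$. Let the positive and negative instances have densities $\frac34|u|^{1/2}$ and $\frac12$ on $[-1,1]$. If $h_n\to0$ and $nh_n^3\to\infty$, the coverage of the smoothed band tends to $0$ for all $t\in(0,1/2)$ and $\delta\in(0,1)$. The coverage error of the naive band, averaged over $t\in[a,2a]$, is $O(n^{-1/6}\log^{7/6}n)$.*

**Remark 4** (On smoothing) These bandwidths include all those allowed in Theorem 2 of Clémençon & Vayatis (2009). There is no conflict with the faster rate stated there, because our example violates its regularity assumptions. As is customary, we centre resampled curves at the curve of the resampling law. Their displayed definition centres at the unsmoothed curve, a variant that Theorem 5 does not address.

## 5. Conclusion

Simultaneous inference on a PR curve does not require the curve to be regular. Sampling displaces the small-scale features of the curve while nearly preserving their shape, and resampling the raw data exploits this. The resulting bands are asymptotically exact outside the case of nearly perfect separation, and they remain valid with rare positives and learned scoring functions. Our constants are not explicit, and we have not determined the best power of the logarithm.

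## Appendix - Technical Proofs

Write $e=e_n$. The letters $C$ and $c$ denote positive constants, which are absolute in the proofs of Theorems 1 and 2. We use three published results.

**(F1)** (Boucheron et al., 2005, Theorem 5.1.) Suppose a class of sets has at most $S$ traces on any $2n$ points. With probability at least $1-8S\exp(-nt^2/4)$, all its members satisfy $Q-Q_n\le t\sqrt Q$ and $Q_n-Q\le t\sqrt{Q_n}$, and hence $|\sqrt{Q_n}-\sqrt Q|\le t$.

**(F2)** (Chernozhukov et al., 2022, Theorem 2.1 and the Gaussian comparison inequality.) Let $\Xi_1,\dots,\Xi_N$ be i.i.d. centred vectors in $\mathbb R^k$ with covariance $\Sigma'$, whose coordinates have variance one and are bounded by $b$. Let $Z$ be centred Gaussian with covariance $\Sigma$ and unit variances. For every product $E$ of closed intervals,
$$\Big|\mathbb P\Big\{N^{-1/2}\sum_j\Xi_j\in E\Big\}-\mathbb P\{Z\in E\}\Big|\le C\Big(\frac{b^2\log^5(2kN)}N\Big)^{1/4}+C\max_{j,l}|\Sigma_{jl}-\Sigma'_{jl}|^{1/2}\log(2k).$$

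**(F3)** (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1.) For such a $Z$, every vector $v$ and every $h>0$,
$$\mathbb P\{Z\le v+h\}-\mathbb P\{Z\le v\}\le Ch\sqrt{\log(2k)}.$$

We also need an elementary fact.

**(F4)** Let $T$ have distribution function $\Phi$. Let $\widehat r$ be the $(1-\delta)$-quantile of a random distribution function that is uniformly within $\gamma$ of $\Phi$ on an event of probability at least $1-1/n$. On that event, $\widehat r$ lies between the quantiles of $\Phi$ of orders $1-\delta\mp\gamma$. Hence $\mathbb P\{T\le\widehat r\}\ge1-\delta-\gamma-1/n$. If the jumps of $\Phi$ are at most $\gamma$, then also $\mathbb P\{T\le\widehat r\}\le1-\delta+2\gamma+1/n$.

**Proof of Theorem 1.** We may assume $\rho\le\epsilon/100$, since otherwise the bounds are trivial. Put $\eta=e\sqrt{\rho/\epsilon}$. Then
$$e^2/\epsilon\le\eta\le e,\qquad\sqrt{mL}\,\eta=\Delta,\qquad1/n\le\Delta.$$

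A *cell* is a set $(A\cap B)\times\{y\}$, where $y=\pm1$ and each of $A,B$ is a member of $\mathcal A$ or the complement of one. Call two laws *neighbours* if the square roots of their masses differ by at most $2\sqrt{L/n}=2e\sqrt p$ on every cell.

By Sauer's lemma, $\mathcal A$ has at most $(N+1)^{2V+1}$ traces on $N$ points. The cells therefore have at most $8(2n+1)^{4V+2}$ traces on $2n$ points. By (F1), for every $Q$, the law $Q_n$ is a neighbour of $Q$ with probability at least $1-64(2n+1)^{-4}\ge1-1/n$. Let $\Omega_n$ be this event for $Q=P$.

Call $B\in\mathcal A$ *deep* if $d(z_P(B))\ge\epsilon/2$. Let $D_{Q,i}(A,B)$ be the increment $z_{Q,i}(A)-z_{Q,i}(B)$, truncated to $[-3\rho,3\rho]$. The next lemma says that neighbouring curves are local translates of each other.

**Lemma 6** *Let $Q$ be a neighbour of $P$, possibly $P$ itself, and let $Q'$ be a neighbour of $Q$.*

*(i) For all $A\in\mathcal A$, $\ \|z_{Q'}(A)-z_Q(A)\|\le4e$.*

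*(ii) If $A$ and $B$ lie in the same chain and $B$ is deep, then $|D_{Q',i}(A,B)-D_{P,i}(A,B)|\le C\eta$ for $i=1,2$.*

*Proof of the lemma.* (i) The first coordinate of $z_Q(A)$ is the polar angle of
$$(u,v)=\big(\sqrt{Q(A^c\times\{+1\})},\ \sqrt{Q(A\times\{+1\})}\big).$$
The second is $\operatorname{arcsinh}(v/u)$ at $(u,v)=\big(\sqrt{p_Q},\sqrt{Q(A\times\{-1\})}\big)$. The gradients of these two functions have $\ell^1$ norms at most $\sqrt2/\sqrt{u^2+v^2}$ and $\sqrt2/u$. From $Q$ to $Q'$, each argument moves by at most $2e\sqrt p$. Along the connecting segment, both denominators are at least $(1-5e)\sqrt p$. The change is thus at most $2\sqrt2\,e/(1-5e)\le4e$.

(ii) Let $\ell$ and $\ell'$ be the absolute untruncated increments under $P$ and $Q'$. The signs agree because $A$ and $B$ are nested. Applying (i) twice gives $\|z_{Q'}-z_P\|\le8e\le2\rho$. If $\ell\ge7\rho$, both increments are truncated to the same value.

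Otherwise, the four numbers defining $\ell$ and $\ell'$ are within $9\rho$ of $z_{P,i}(B)$. They therefore lie in $I_i$, where $I_1=[\epsilon/4,\pi/2-\epsilon/4]$ and $I_2=[\epsilon/4,\infty)$. With $\psi_1=\sin^2$ and $\psi_2=\sinh^2$,
$$\psi_i'\ge c\epsilon\quad\text{and}\quad|\psi_i''/\psi_i'|\le C/\epsilon\qquad\text{on }I_i.\tag{3}$$
Let $E$ be the cell between $A$ and $B$, with label $+1$ if $i=1$ and $-1$ if $i=2$. Then $P(E)/p=\ell J$ and $Q'(E)/p_{Q'}=\ell'J'$, where $J$ and $J'$ are the averages of $\psi_i'$ over the two segments. Corresponding points of these segments are within $8e$ of each other. So (3) gives $J\ge c\epsilon$ and $J'/J=1+O(e/\epsilon)$. Moreover, $|\sqrt{Q'(E)}-\sqrt{P(E)}|\le4e\sqrt p$ and $p_{Q'}/p=1+O(e)$. Hence
$$\sqrt{\ell'}=\big(\sqrt\ell+O(e/\sqrt\epsilon)\big)\big(1+O(e/\epsilon)\big)=\sqrt\ell+O(e/\sqrt\epsilon).$$
Multiplying the difference by $\sqrt{\ell'}+\sqrt\ell\le C\sqrt\rho$ proves (ii). □

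Fix any neighbour $Q$ of $P$. We approximate $\pi_Q(\tau,\mathcal B)$ by a quantity that does not depend on $Q$. In Steps 1 and 2, we work on the event that $Q_n$ is a neighbour of $Q$. Put $\xi(B)=z_{Q_n}(B)-z_Q(B)$, so that $\|\xi(B)\|\le4e\le\rho$.

*Step 1: separating shape from displacement.* At $z=z_Q(B)$, the left-hand sides of (2) are
$$\sigma\big(z_{Q_n,1}(A)-z_{Q_n,1}(B)+\xi_1(B)\big)\quad\text{and}\quad-\sigma\big(z_{Q_n,2}(A)-z_{Q_n,2}(B)+\xi_2(B)\big).$$
If $B$ is not deep, then $d(z_Q(B))\le\epsilon$. By $\mathbf H_3$, (2) would then force the two increments to have strictly opposite signs, which is impossible in a chain. So only deep sets matter.

Let $B$ be deep. By $\mathbf H_1$, truncating the increments at $\pm3\rho$ does not change the truth of (2). By Lemma 6, replacing $D_{Q_n,i}$ by $D_{P,i}$ then costs $O(\eta)$. By $\mathbf H_2$, replacing $\tau(z_Q(B))$ by $\tau(z_P(B))$ costs at most $4\eta$.

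*Step 2: discretizing and linearizing the displacement.* Fix, once and for all, $n$ points whose empirical law is a neighbour of $P$. Choose one deep set for each trace of the deep sets on these points. This gives a family $\mathcal N$ with at most $\exp(L)$ members. Let $\bar B\in\mathcal N$ represent $B$.

The cells composing $B\triangle\bar B$ contain none of the fixed points. Their mass is therefore $O(L/n)$ under $P$, and hence under $Q$ and $Q_n$. By (3),
$$\|\xi(B)-\xi(\bar B)\|\le Ce^2/\epsilon\le C\eta.$$

Let $(W_j,Y_j)_{j\le n}$ be the sample from $Q$, and let $N$ be its number of positives. For $B\in\mathcal N$, with $x=x_Q(B)$ and $y=y_Q(B)$, define
$$S_1(B)=\frac1{\sqrt N}\sum_{j:\,Y_j=+1}\frac{\mathbb I\{W_j\in B\}-x}{\sqrt{x(1-x)}},$$
$$S_2(B)=\frac1{\sqrt n}\sum_{j=1}^n\frac{\mathbb I\{W_j\in B,\,Y_j=-1\}-y\,\mathbb I\{Y_j=+1\}}{\sqrt{p_Q\,y(1+y)}}.$$
At $z_Q(B)$ we have $\psi_1'=2\sqrt{x(1-x)}$ and $\psi_2'=2\sqrt{y(1+y)}$. Taylor's formula and (3) give
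$$\xi_1=\frac{S_1}{2\sqrt N}+O(e^2/\epsilon),\qquad\xi_2=\frac{\sqrt{np_Q}}{2N}\,S_2+O(e^2/\epsilon).$$
Both $N/m$ and $np_Q/m$ equal $1+O(e)$, and $\|\xi\|\le4e$. Thus $\xi_i=S_i/(2\sqrt m)+O(\eta)$.

For $u,v\in\mathbb R^{\mathcal N}$, define
$$F_\tau(u,v)=\sup\ \min\Big\{\sigma\Big(D_{P,1}(A,B)+\frac{u_{\bar B}}{2\sqrt m}\Big)-\tau_1^\sigma(z_P(B)),\ -\sigma\Big(D_{P,2}(A,B)+\frac{v_{\bar B}}{2\sqrt m}\Big)-\tau_2^\sigma(z_P(B))\Big\}.$$
The supremum runs over $(s,B)\in\mathcal B$ with $B$ deep, over $A\in\mathcal A_s$ and over $\sigma=\pm1$. This function does not depend on $Q$. We have shown that
$$\mathbb P_Q\{F_\tau(S_1,S_2)\le-C\eta\}-\frac1n\ \le\ \pi_Q(\tau,\mathcal B)\ \le\ \mathbb P_Q\{F_\tau(S_1,S_2)\le C\eta\}+\frac1n.\tag{4}$$

*Step 3: Gaussian approximation.* Given the labels, the summands of $S_1$ are i.i.d., centred, of unit variance and bounded by $C/\epsilon$. Unconditionally, those of $S_2$ are i.i.d., centred, of unit variance and bounded by $C/(\epsilon\sqrt p)$. Their covariances at $(B,B')$ are
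$$\Sigma_1^Q=\frac{q_{11}q_{00}-q_{10}q_{01}}{\sqrt{q_{1\cdot}\,q_{0\cdot}\,q_{\cdot1}\,q_{\cdot0}}},\qquad\Sigma_2^Q=\frac{p_Q\,q''+qq'}{\sqrt{q(p_Q+q)\,q'(p_Q+q')}}.$$
Here the $q_{jl}$ are the positive-label masses of the four atoms generated by $B$ and $B'$, and dots denote marginal sums. The numbers $q,q',q''$ are the negative-label masses of $B$, $B'$ and $B\cap B'$.

Each expression is a sum or difference of two products of at most four ratios of square roots. Each ratio lies in $[0,1]$ and has denominator at least $c\epsilon\sqrt p$. From $P$ to $Q$, its numerator and denominator change by $O(e\sqrt p)$. The entries of $\Sigma_i^Q-\Sigma_i^P$ are therefore $O(e/\epsilon)$.

Let $Z_1$ and $Z_2$ be centred Gaussian vectors with covariances $\Sigma_1^P$ and $\Sigma_2^P$, independent of each other and of the sample. The set $\{F_\tau\le t\}$ need not be convex, but *each of its sections is a product of closed intervals*. Indeed, for fixed $v$, it requires the first term of the minimum to be at most $t$ for every index whose second term exceeds $t$. Each such requirement is a one-sided bound on one coordinate of $u$. The case of fixed $u$ is symmetric.

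Condition on the labels and on the negative observations, which determine $S_2$. When $N\ge m/2$, an event of probability at least $1-1/n$, use (F2) to replace $S_1$ by $Z_1$. Then condition on $Z_1$ and use (F2) to replace $S_2$ by $Z_2$. This yields
$$\sup_t\big|\mathbb P_Q\{F_\tau(S_1,S_2)\le t\}-\mathbb P\{F_\tau(Z_1,Z_2)\le t\}\big|\le C\Big(\frac{L^5}{m\epsilon^2}\Big)^{1/4}+CL\sqrt{\frac e\epsilon}+\frac1n\le C\Delta.\tag{5}$$

*Step 4: anti-concentration.* Let $E(t_1,t_2)$ be the event that, at $(Z_1,Z_2)$, every index has first term at most $t_1$ or second term at most $t_2$. Given $Z_2$, it has the form $(Z_1,-Z_1)\le v+2\sqrt m\,t_1$, where $v$ does not depend on $t_1$. By (F3), raising $t_1$ by $h$ adds at most $Ch\sqrt{mL}$ to its probability. The same holds for $t_2$. Since $E(t,t)=\{F_\tau(Z_1,Z_2)\le t\}$,
$$\mathbb P\{t<F_\tau(Z_1,Z_2)\le t+h\}\le Ch\sqrt{mL}.\tag{6}$$

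Combining (4), (5) and (6), every neighbour $Q$ of $P$ satisfies
$$\big|\pi_Q(\tau,\mathcal B)-\mathbb P\{F_\tau(Z_1,Z_2)\le0\}\big|\le C\Delta .$$
Taking $Q=P$ and $Q=P_n$ proves (i). Part (ii) follows from the same bound, from (6) and from $|F_\tau-F_{\tau'}|\le\|\tau-\tau'\|_\infty$. □

**Proof of Theorem 2.** Take $\rho=16e$, so that $\Delta=4(L^5/m\epsilon^2)^{1/4}$. Again we may assume $\rho\le\epsilon/100$. On $\Omega_n$ we have $|\sqrt{n_+/m}-1|\le2e$. Hence $\lambda^-\le\lambda\le\lambda^+$, where the deterministic functions
$$\lambda^\pm=\frac{5e}{1\mp2e}\,(2-d/\epsilon)_+$$
satisfy $\sqrt{mL}\,\|\lambda^+-\lambda^-\|_\infty\le CLe\le C\Delta$.

Identify a function with the profile having four components equal to it. For $r\in[-e/2,4e]$, the profiles $r+\lambda^\pm$ belong to $\mathcal T(\epsilon,\rho)$, and so does $r+\lambda$ on $\Omega_n$. For $r\in[0,4e]$,
$$\Phi^*(r)=\pi_{P_n}(r+\lambda),\qquad\pi_P(r+\lambda^-)-\frac1n\le\Phi_P(r)\le\pi_P(r+\lambda^+)+\frac1n.$$
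For $r\ge4e$, Lemma 6(i) gives $\Phi_P(r)\ge1-1/n$ and, on $\Omega_n$, $\Phi^*(r)\ge1-1/n$. Theorem 1 now gives (i). It also shows that the jumps of $\Phi_P$ on $(0,\infty)$ are at most $C\Delta$. Part (ii) follows from (F4).

For (iii), it remains to bound the jump at $0$. Take $z\in\Gamma_s$ with $d(z)\ge2\epsilon$, so that $\lambda^+(z)=0$. The staircase $\widehat\Gamma_s$ crosses the line of slope $-1$ through $z$. It therefore has a vertex weakly to the south-east or north-west of $z$. By (2), $\pi_P(\lambda^+-h)=0$ for every $h>0$. Letting $h\downarrow0$ in Theorem 1(ii) gives $\pi_P(\lambda^+)\le C\Delta$. Thus $\Phi_P(0)\le C\Delta$, and (F4) applies. □

**Proof of Theorem 3.** Constants now depend on $(a,\alpha)$. We may assume that $\omega_n+e$ is small, since otherwise $\gamma_n=1$ will do. Statements about $P_n$ are made on $\Omega_n$.

We use two consequences of (1), valid for true and sample curves.

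- If $x_Q(A)\le\beta$, then $y_Q(A)\le f_{s,Q}(\beta)$. If $x_Q(A)>\beta$, then $y_Q(A)\ge f_{s,Q}(\beta)$.
- There are level sets with $y_Q=f_{s,Q}(\beta)$ whose recalls lie weakly on either side of $\beta$. These recalls can be taken equal to $\beta$ for $Q=P$, and within $1/n_+\le2/m$ of $\beta$ for $Q=P_n$.

Let $\beta\in[a,1-a]$, and apply the second property to $P_n$. By Lemma 6(i), $\mathrm{PR}_{s,P_n}(\beta)$ is within $Ce$ of the true precision of a level set whose true recall is within $5e$ of $\beta$. Hence, with $\bar r=C(\omega_n+e)$,
$$H_P(\bar r,t)\ge1-1/n\qquad\text{for }t\in[a,2a].\tag{7}$$

*The profiles.* Let $K\subset\mathbb D$ be the set of points with recall in $[a/2,1-a/2]$ and precision in $[\alpha/2,1-\alpha/2]$. Define $K'$ likewise with $a/4$ and $\alpha/4$. Choose $\epsilon\le1/4$ with $d>\epsilon$ on $K'$. Choose a smooth $\chi:\mathbb D\to[0,1]$ equal to $1$ on $K$ and to $0$ outside $K'$. For $z\in K'$ and $|r|\le\bar r$, define $\kappa_r^\sigma(z)$ by
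$$\Pi\big(z_1,\,z_2-\sigma\kappa_r^\sigma(z)\big)=\Pi(z)+\sigma r .$$
This function is smooth in $(z,r)$ and vanishes at $r=0$. Since $\Pi$ decreases in its second argument,
$$\sigma\big(\Pi(z_1,z_2')-\Pi(z)\big)>r\iff\sigma(z_2-z_2')>\kappa_r^\sigma(z).\tag{8}$$
For $0\le h\le e$, define the profile $\tau[r,h]$ by
$$\tau_1^\sigma=-h\chi+4e(1-\chi),\qquad\tau_2^\sigma=(\kappa_r^\sigma-h)\chi+4e(1-\chi).$$
Its components and their Lipschitz constants are $O(\bar r)$, so it belongs to $\mathcal T(\epsilon,\rho)$ with $\rho=C\bar r$. It is also $C$-Lipschitz in $(r,h)$. For this $\rho$, we have $\Delta=CL\sqrt{\bar r}$.

*A sandwich.* Let $\mathcal B_t=\{(s,B):x_P(B)\in[t,1-t]\}$, and take $h=C/m$ with $C$ large. We claim that, for $Q\in\{P,P_n\}$,
$$\pi_Q(\tau[r,h],\mathcal B_{t-5e})\le H_Q(r,t)\le\pi_Q(\tau[r,0],\mathcal B_{t+5e}).\tag{9}$$
All the points $z_Q(B)$ involved lie in $K$, and $|x_Q-x_P|\le4e$.

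Suppose that a pair $(s,B)\in\mathcal B_{t+5e}$ is missed under $\tau[r,0]$, with witnesses $A$ and $\sigma$. Choose $\beta$ strictly between $x_Q(B)$ and $x_{Q_n}(A)$, sufficiently close to the former. Then $\beta\in[t,1-t]$. The first property above and (8) give $\sigma(\mathrm{PR}_{s,Q_n}(\beta)-\mathrm{PR}_{s,Q}(\beta))>r$. This proves the upper bound.

Conversely, suppose this last inequality holds for some $s$, $\sigma$ and $\beta\in[t,1-t]$. By the second property, there is $B$ with $y_Q(B)=f_{s,Q}(\beta)$ and $|x_Q(B)-\beta|\le2/m$. There is also $A$ with $y_{Q_n}(A)=f_{s,Q_n}(\beta)$ and $\sigma(x_{Q_n}(A)-\beta)\ge0$. Then $(s,B)\in\mathcal B_{t-5e}$. Apply (8) at $(\arcsin\sqrt\beta,\,z_{Q,2}(B))$, which is within $O(1/m)$ of $z_Q(B)$. It shows that $z_Q(B)$ is missed under $\tau[r,h]$. This proves (9).

*Averaging.* Put $\Psi(r,t)=\pi_P(\tau[r,0],\mathcal B_t)$, which is nondecreasing in $t$. By (9) and Theorem 1, both $H_P(r,t)$ and $H_{P_n}(r,t)$ lie in
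$$\big[\Psi(r,t-5e)-C\Delta,\ \Psi(r,t+5e)+C\Delta\big].$$
Take a grid $(r_j)$ of $[-\bar r,\bar r]$ with mesh at most $e\sqrt{\bar r}$ and at most $C\sqrt{\bar r}/e$ points. By Theorem 1(ii), $\Psi(\cdot,t)$ varies by at most $C\Delta$ over one mesh. Set
$$\gamma^0(t)=\sum_j\big[\Psi(r_j,t+5e)-\Psi(r_j,t-5e)\big].$$
Together with (7), this shows that $\gamma^0(t)+C\Delta$ bounds both the distance in (i) and the jumps of $H_P(\cdot,t)$. By monotonicity, each summand of $\gamma^0$ has integral at most $10e$ over $[a,2a]$. Hence $\int_a^{2a}\gamma^0\le C\sqrt{\bar r}$. Take $\gamma_n=2\gamma^0+C\Delta$ and apply (F4). □

**Proof of Theorem 4.** Let $w$ be of order $m^{-1/2}$. Let $b$ equal $1$ on $[\frac12-w,\frac12)$, $-1$ on $[\frac12,\frac12+w)$ and $0$ elsewhere. For $\varphi\in[0,\pi/2]$, let $P^\varphi$ give the labels $\pm1$ the subdensities $p(1\pm b\sin\varphi)$ on $[0,1]$. The remaining mass is negative and uniform on $(1,2]$. The sets $[0,u]$, $0<u\le1$, have precision within $O(w)$ of $1/2$. So $\mathbf H_4$ holds and $\omega_n\le e$ for large $n$.

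*Reduction.* The functions $\sqrt{1\pm\sin\varphi}=\cos\frac\varphi2\pm\sin\frac\varphi2$ are $1$-Lipschitz. The squared Hellinger distance between $P^\varphi$ and $P^{\varphi'}$ is thus at most $4pw|\varphi-\varphi'|^2$. Cut $[0,\pi/2]$ into $\lceil m^{1/4}\rceil$ equal steps. Consecutive laws are at squared distance $O(1/n)$, so the total variation distance between their $n$-fold products stays away from $1$.

Suppose the targets at $\varphi=0$ and $\varphi=\pi/2$ are at distance at least $c$ for the loss considered. By the triangle inequality, two consecutive targets are then at distance at least $c/\lceil m^{1/4}\rceil$, and Le Cam's two-point argument gives the result. It remains to separate the two ends.

Write $z(u)=z_P([0,u])$ and $\xi(u)=z_{P_n}([0,u])-z(u)$. At both ends, the functional central limit theorem for triangular arrays (van der Vaart & Wellner, 1996, Section 2.11) and the delta method apply. They show that $\sqrt m\,\xi$ converges weakly, uniformly on compact subsets of $(0,1)$, to
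$$G(u)=\left(\frac{\mathbb B(u)}{2\sqrt{u(1-u)}},\ \frac{\mathbb W(u)-u\zeta}{2\sqrt{u(1+u)}}\right).$$
Here the Brownian bridge $\mathbb B$, the Brownian motion $\mathbb W$ and the standard normal variable $\zeta$ are independent. On a compact interval $I\subset(0,1)$, the law of $G$ has full support in $C(I)^2$.

*Separation for (ii).* Under $P^0$ the true PR curve is constant, and $\sqrt m\,R_{P^0}(a)$ is tight. Choose $r_0$ such that $H_{P^0}(r_0/\sqrt m,t)\ge1/2$ for all $t\in[a,2a]$ and all large $n$. Take $w$ irrational with $3r_0\le w\sqrt m\le4r_0$.

Under $P^{\pi/2}$, the PR curve jumps by $w$ at the recall $\frac12+w$. The empirical curve jumps only at rational recalls. Hence $R_{P^{\pi/2}}(t)\ge w/2$, and $H_{P^{\pi/2}}(r_0/\sqrt m,t)=0$.

*Separation for (i).* Take $w=3/\sqrt m$. Under $P^0$, the curve $z(u)$ is smooth on $(0,1)$, with slope $g(u)=\sqrt{(1-u)/(1+u)}$. By the asymptotic equicontinuity of $\sqrt m\,\xi$, in a window of size $O(m^{-1/2})$ around $z(u)$ the empirical curve is within $o_{\mathbb P}(m^{-1/2})$ of the tangent line shifted by $\xi(u)$. Therefore, uniformly on compact sets,
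$$\operatorname{dist}(z(u),\widehat\Gamma_s)=\frac{|\xi_2(u)-g(u)\xi_1(u)|}{1+g(u)}+o_{\mathbb P}(m^{-1/2}).\tag{10}$$
The set $I=\{u:d(z(u))\ge2\epsilon\}$ is a compact interval with $1/2$ in its interior. Points with $d\le\epsilon$ do not contribute to $T$ on $\Omega_n$. Also, $\sqrt m\,\lambda\to\infty$ on $\{d\le2\epsilon-\gamma\}$ for every $\gamma>0$. It follows that, under $P^0$,
$$\sqrt m\,T\Rightarrow M=\max_I\frac{|G_2-gG_1|}{1+g}.$$

Under $P^{\pi/2}$, (10) still holds on compact sets avoiding $1/2$. The curve now contains a vertical segment from $z(\frac12)$ to $z(\frac12+w)$, of length at least $w$ for large $n$, on which $\lambda=0$ and $\xi_1$ is constant. If $\xi_1(\frac12)>0$, apply (2) to its upper end with $A=[0,\frac12]$. Otherwise, apply it to its lower end with $A=[0,\frac12+w]$. This gives
$$T\ge\min\Big\{|\xi_1(\tfrac12)|,\ w-\max\big(|\xi_2(\tfrac12)|,|\xi_2(\tfrac12+w)|\big)\Big\}.$$
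Let $r_0\in(0,1)$ be a continuity point of the law of $M$. Apply the portmanteau theorem and let the compact sets exhaust $I\setminus\{1/2\}$. We obtain
$$\liminf_n\,(\Phi_{P^0}-\Phi_{P^{\pi/2}})\big(r_0/\sqrt m\big)\ge\mathbb P\big\{M<r_0,\ |G_1(\tfrac12)|>1,\ |G_2(\tfrac12)|<2\big\}.$$
The event on the right is open and contains the path $(2,2g)$, so its probability is positive. □

**Proof of Theorem 5.** Here $f_{s,P}(\beta)=\frac12+\frac12\operatorname{sgn}(2\beta-1)|2\beta-1|^{2/3}$. Thus $\mathbf H_4$ holds with $\alpha=1/3$, and $\omega_n=O(e^{2/3})$. The claim about the naive band follows from Theorem 3.

Write $h=h_n$. Since $\mathbf K$ is bounded, the convolution of the positive density with the scaled kernel is at least $c\sqrt h$ on any fixed compact subset of $(-1,1)$, for small $h$. By integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality, each smoothed empirical density differs from the corresponding convolution by $O_{\mathbb P}(n^{-1/2}h^{-1})=o_{\mathbb P}(\sqrt h)$, uniformly. The smoothed distribution functions are uniformly consistent. With probability tending to one, $f_{s,\widetilde P_n}$ is therefore $Ch^{-1/2}$-Lipschitz on $[t/2,1-t/2]$.

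If $|x_{Q_n}-x_Q|$ and $|y_{Q_n}-y_Q|$ are uniformly at most $\nu$, then (1) gives
$$f_{s,Q}(\beta-\nu)-\nu\le f_{s,Q_n}(\beta)\le f_{s,Q}(\beta+\nu)+\nu .$$
We may take $\nu=O_{\mathbb P}(n^{-1/2})$, uniformly over laws with $p_Q\ge1/4$. For $Q=\widetilde P_n$ this yields
$$\widetilde r(t)=O_{\mathbb P}\big((nh)^{-1/2}\big)=o_{\mathbb P}(n^{-1/3}).$$

Finally, let $\widehat u$ be the positive observation of rank $\lfloor n_+/2\rfloor+1$. The central limit theorem for the uniform median shows that $\sqrt n\operatorname{sgn}(\widehat u)|\widehat u|^{3/2}$ has a nondegenerate normal limit. Moreover,
$$f_{s,P_n}(\tfrac12)-f_{s,P}(\tfrac12)=\widehat u/2+O_{\mathbb P}(n^{-1/2}).$$
So $n^{1/3}|\mathrm{PR}_{s,P_n}(\frac12)-\mathrm{PR}_{s,P}(\frac12)|$ converges in law to an almost surely positive variable. The smoothed band therefore misses the true curve at recall $1/2$ with probability tending to one. □

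## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics*, *37*, 577–580.

Beare, B. K., & Kaji, T. (2026). Convergence in distribution of the P-P process in $L^1[0,1]$. *Stat*, to appear. arXiv:2601.18390.

Bertail, P., Clémençon, S., & Vayatis, N. (2008). On bootstrapping the ROC curve. *Advances in Neural Information Processing Systems*, *21*, 137–144.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, *9*, 323–375.

Campbell, G. (1994). Advances in statistical methodology for the evaluation of diagnostic and laboratory tests. *Statistics in Medicine*, *13*, 499–508.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Annals of Statistics*, *42*, 1787–1818.

Chernozhukov, V., Chetverikov, D., & Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, *45*, 2309–2352.

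Chernozhukov, V., Chetverikov, D., Kato, K., & Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Annals of Statistics*, *50*, 2562–2586.

Clémençon, S., & Vayatis, N. (2009). Nonparametric estimation of the precision-recall curve. *Proceedings of the 26th International Conference on Machine Learning*, 185–192.

Davis, J., & Goadrich, M. (2006). The relationship between precision-recall and ROC curves. *Proceedings of the 23rd International Conference on Machine Learning*, 233–240.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probability Theory and Related Fields*, *95*, 125–140.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Annals of Statistics*, *7*, 1–26.

Falk, M., & Reiss, R.-D. (1989). Weak convergence of smoothed and nonsmoothed bootstrap quantile estimates. *Annals of Probability*, *17*, 362–371.

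Fang, Z., & Santos, A. (2019). Inference on directionally differentiable functions. *Review of Economic Studies*, *86*, 377–412.

Horváth, L., Horváth, Z., & Zhou, W. (2008). Confidence bands for ROC curves. *Journal of Statistical Planning and Inference*, *138*, 1894–1904.

Hsu, Y.-C., & Lieli, R. P. (2021). Inference for ROC curves based on estimated predictive indices. arXiv:2112.01772.

Luckett, D. J., Laber, E. B., El-Kamary, S. S., Fan, C., Jhaveri, R., Perou, C. M., Shebl, F. M., & Kosorok, M. R. (2021). Receiver operating characteristic curves and confidence bands for support vector machines. *Biometrics*, *77*, 1422–1430.

Macskassy, S., Provost, F., & Rosset, S. (2005). ROC confidence bands: an empirical evaluation. *Proceedings of the 22nd International Conference on Machine Learning*.

Peccati, G., & Turchi, N. (2023). The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. *Stochastic Processes and their Applications*, *158*, 315–341.

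van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vemuri, K., & Srebro, N. (2020). Predictive value generalization bounds. arXiv:2007.05073.
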